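\documentclass[prb,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\sP}{\mathsf P}
\newcommand{\bx}{\mathbf x}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Supersymmetry without supergroups: Level correlations with an
arbitrary source at every rational Dyson index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Dyson's Brownian motion of $N$ levels started from an arbitrary
real configuration. For $\beta=1,2,4$ this is the Gaussian ensemble with an
external source. For every rational $\beta>0$ we express all $k$-level
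correlation functions, at distinct energies, as explicit absolutely convergent
integrals whose dimension does not depend on $N$. This extends the
Br\'ezin--Hikami formula beyond $\beta=2$. The derivation replaces the
Grassmann integration by a differential operator, and the noncompact angular
integration by an integral over interlacing patterns on two contours. As an
application we prove, for rational $\beta$ and at distinct points, convergence
of the correlation functions at spectral edges and cusps. The rescaled source
is required to recede from the critical point and to satisfy conditions on
three of its inverse power sums. The limits are explicit integrals for the
Airy$_\beta$ correlations and for the $\beta$-analogue of the Pearcey
correlations, including those of real symmetric matrices.
\end{abstract}

\maketitle

\section{Introduction}

The supersymmetry method \cite{Efetov} trades an average over a large random
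matrix for an integral over a few commuting and anticommuting variables. It is
especially effective when that integral can be reduced to eigenvalues. The
standard example is a Gaussian matrix added to a fixed one, the source, with
real eigenvalues $h_1,\dots,h_N$. As the variance $t$ of the Gaussian part
grows, the levels perform Dyson's Brownian motion,
\begin{equation}
d\lambda_j=dB_j+\theta\sum_{l\ne j}\frac{dt}{\lambda_j-\lambda_l},
\qquad \lambda_j(0)=h_j,\qquad \theta=\frac\beta2 .
\label{DBM}
\end{equation}
The orthogonal, unitary and symplectic ensembles have $\beta=1,2,4$.
Equation~(\ref{DBM}) has a unique ordered solution for every $\beta>0$ and
every initial configuration \cite{CL}. We write $\langle\cdots\rangle$ for the
average over it.

For $\beta=2$ the problem is solved. With
\begin{equation}
\varphi(z)=e^{z^2/2\theta t}\prod_{j=1}^N(z-h_j),
\label{phi}
\end{equation}
the density of levels is
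\begin{equation}
\rho_1(E)=\frac1{(2\pi i)^2\,t}\oint dx\int_{c-i\infty}^{c+i\infty}dy\;
\frac{e^{E(x-y)/t}}{y-x}\,\frac{\varphi(y)}{\varphi(x)},
\label{BH}
\end{equation}
where the loop encloses the source and does not meet the vertical line. Higher
correlation functions are determinants of similar integrals \cite{BH1,Joh}.
The number of integrations is independent of $N$, and the source enters through
a single product. Bulk universality \cite{Joh}, the Pearcey process at a
closing gap \cite{Pearcey}, and the crossover from Poisson statistics in almost
diagonal matrices \cite{RP} were all obtained from formulas of this kind.

Much less is known for other $\beta$. For $\beta=1,4$ there are supermatrix
representations \cite{BH2,DK,KGG}, but their angular integrals are not of the
simple Itzykson--Zuber form \cite{GK}. Products of retarded and advanced Green
functions also require noncompact domains \cite{FWZ}. In particular, the
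statistics of real symmetric matrices at a cusp were proved to be universal
without an explicit formula for them \cite{CEKS}. For general $\beta$ there is
no supergroup. Duality formulas with a source are known for products of
characteristic polynomials and for products of their inverse powers
\cite{Des}, and ratios have been studied through super-Jack polynomials
\cite{DL}. For the circular ensembles, integrals are known for the two-level
function at rational $\beta$ \cite{Ha}.

Sedrakyan and Efetov \cite{SE} proposed computing many-level correlations in
eigenvalue variables, with the boson--boson (BB) eigenvalues real and the
fermion--fermion (FF) eigenvalues imaginary. They stressed the role of the
anomalous boundary terms that arise where these contours cross. Their argument
rests on the unitary Itzykson--Zuber integral. They conjectured that the
integration rule extends to time-reversal invariant ensembles, and they left
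retarded--advanced products open.

In this paper we carry out such a program for the ensemble (\ref{DBM}). The FF
variables run along the imaginary axis, and the BB variables run above or below
the real axis. Theorem~\ref{T1} gives the generating function for every
$\beta>0$, provided that no retarded argument has the same real part as an
advanced one. Theorem~\ref{T2} gives all correlation functions at distinct
energies for every rational $\beta$, every $N$ and every source. To our
knowledge, no formula of this kind was known outside $\beta=1,2,4$.
Theorem~\ref{T3} gives their limits at edges and cusps under the conditions
(\ref{cond}). We neither use nor assert the superbosonization identity of
Ref.~\onlinecite{SE}.

Several ingredients come from earlier work. The operator $\cL$ below, its
quasi-invariants and its kernel identity belong to the theory of deformed
Calogero--Moser systems \cite{CMS}. At rational $\beta$ these systems were also
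used by Bourgade and Huang \cite{BoH} to characterize local statistics by loop
equations. For $\beta=1,2,4$ our operator $\cD$ is, up to normalization, the one
by which Kieburg, Kohler and Guhr \cite{KKG} represent the Grassmann
integration; see also Ref.~\onlinecite{Kieburg}. For general $\beta$ it is a
shift operator of the type constructed by Berest and Chalykh \cite{BC}.
Interlacing integrals on the real line go back to Refs.~\onlinecite{DA,GK}. The
new steps are the two-contour version of these integrals, which treats retarded
and advanced arguments together at every $\beta$, and its combination with
$\cD$ into a solution of Eq.~(\ref{DBM}).

Section II introduces the two integration tools. Section III proves the
formula for the generating function. Section IV derives the correlation
functions and their limits. The proofs of the two propositions of Section II
are given in Appendices A, B and C.

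\section{Berezin and Itzykson--Zuber integrals at arbitrary Dyson index}

For $z=(z_1,\dots,z_m)$ we write $z^2=\sum_az_a^2$, without complex
conjugation, and
\[
\Delta(z)=\prod_{a<b}(z_a-z_b),\qquad
L^z_\theta=\sum_a\partial_a^2
+2\theta\sum_{a<b}\frac{\partial_a-\partial_b}{z_a-z_b},\qquad
d_\theta(m)=m+\theta m(m-1).
\]
The generator of Eq.~(\ref{DBM}) is $\frac12L_\theta$. A noninteger power of a
product of differences means the product of their principal powers. The letters
$C,c$ denote positive constants.

\subsection{The operator that replaces the Grassmann integration}

Take $m$ nonreal BB variables $x_a$ and $n$ complex FF variables $y_b$, and put
\begin{equation}
K(x|y;h)=\prod_{j=1}^N
\frac{\prod_{b=1}^n(y_b-h_j)}{\prod_{a=1}^m(x_a-h_j)^\theta},
\qquad Q(x|y)=x^2-\theta^{-1}y^2 .
\label{K}
\end{equation}
We use the operators
\begin{equation}
\cL_0=L^x_\theta-\theta L^y_{1/\theta},\qquad
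V=-2\sum_{a,b}\frac{\partial_{x_a}+\theta\,\partial_{y_b}}{x_a-y_b},\qquad
\cL=\cL_0+V .
\end{equation}

\begin{lemma}
For all $m,n,N$ and all $\theta\neq0$,
\begin{equation}
L^h_\theta K=\cL K .
\label{dual}
\end{equation}
\end{lemma}

\begin{proof}
Denote all $m+n$ variables by $z_a$, with exponents $s_a=-\theta$ for BB and
$s_a=1$ for FF variables. Then
\begin{equation}
\cL=-\sum_a\frac{\theta}{s_a}\partial_a^2
-2\sum_{a<b}\frac{s_b\partial_a-s_a\partial_b}{z_a-z_b}.
\label{Ls}
\end{equation}
Let $A_a=\sum_j(z_a-h_j)^{-1}$ and $A'_a=\sum_j(z_a-h_j)^{-2}$. Partial
fractions give
\[
\frac{L^h_\theta K}{K}
=\sum_a\left[-\theta s_aA_a^2+s_a(s_a+\theta-1)A'_a\right]
-2\sum_{a<b}s_as_b\frac{A_a-A_b}{z_a-z_b}.
\]
Both values of $s_a$ satisfy $s_a(s_a+\theta-1)=\theta$. Since
$\partial_aK=s_aA_aK$ and $\partial_a^2K=(s_a^2A_a^2-s_aA'_a)K$, the right side
equals $\cL K/K$.
\end{proof}

The term $V$ couples the BB and FF variables. To remove it we define
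\begin{equation}
M_r=\sum_{j=0}^r\binom rj(-\cL_0)^j\cL^{\,r-j},\qquad
\cD=\frac{M_{mn}}{2^{mn}(mn)!}.
\label{D}
\end{equation}
Thus $M_0=1$ and $M_{r+1}=M_r\cL-\cL_0M_r$.

\begin{proposition}\label{P1}
For every $\theta>0$ one has $M_{mn+1}=0$ and
\begin{equation}
\sum_{r=0}^{mn}\frac{(t/2)^r}{r!}M_r
=t^{mn}\,e^{Q/2t}\circ\cD\circ e^{-Q/2t}.
\label{conj}
\end{equation}
The operator $\cD$ commutes with multiplication by
$\sum_by_b-\theta\sum_ax_a$.
\end{proposition}

For $m=n=1$ we have $\cD=-(x-y)^{-1}(\partial_x+\theta\partial_y)$. At
$\theta=1$, integrating this operator by parts across the crossing point $x=y$
produces the familiar anomalous boundary term. We shall leave $\cD$ acting on
the integrand. The result is regular at $x_a=y_b$, so no boundary terms have to
be added.

\subsection{Angular integral for retarded and advanced variables}

Fix signs $\sigma\in\{\pm1\}^m$. We use the contours
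\[
\mathcal C^\tau_\pm=\{r\pm i\max(1,\tau|r|):r\in\R\},
\qquad 0\le\tau\le1/\sqrt3,
\]
oriented from left to right. We call them \emph{straight} for $\tau=0$ and
\emph{bent} for $\tau=1/\sqrt3$.

A \emph{pattern} $\bx$ is a triangular array of points
$x^{(l)}_a\in\mathcal C^\tau_{\sigma_a}$, $1\le a\le l\le m$, such that for
$l<m$
\begin{equation}
\begin{aligned}
\Re x^{(l)}_a&<\Re x^{(l+1)}_a&&\text{for }a\le l,\\
\Re x^{(l+1)}_b&<\Re x^{(l)}_a&&\text{for }a<b\le l+1
\text{ with }\sigma_a=\sigma_b .
\end{aligned}
\label{pattern}
\end{equation}
Consecutive rows therefore interlace on each contour separately. We denote the
top row $x^{(m)}$ by $x$, and put
\begin{equation}
g_l=\sum_{a\le l}x^{(l)}_a-\sum_{a<l}x^{(l-1)}_a,\qquad
\Pi_l=\prod_{a\le b\le l}\big(x^{(l+1)}_a-x^{(l)}_b\big)
\prod_{a<b\le l+1}\big(x^{(l)}_a-x^{(l+1)}_b\big),\qquad
R=\prod_{l=1}^{m-1}\frac{\Pi_l}{\Delta(x^{(l)})^2}.
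\label{R}
\end{equation}
Each difference in Eq.~(\ref{R}) has a positive real part or a nonzero
imaginary part. Its principal power is thus analytic near every pattern. For
$u\in\C^m$ we define
\begin{equation}
\cJ^{\theta,\sigma}_u[G]=\frac1{(2\pi)^{m/2}\,\Gamma(\theta)^{m(m-1)/2}}
\int\Delta(x)\,R^{\theta-1}\,e^{\sum_lu_lg_l}\,G(x)
\prod_{a\le l\le m}dx^{(l)}_a ,
\label{J}
\end{equation}
where the integral runs over all patterns. The \emph{real version}
$\cJ^\theta_u$ is the same integral with all signs equal and the contour
replaced by $\R$.

In the real version the lower rows give the usual Itzykson--Zuber function of
index $2\theta$ \cite{GK}. When both signs occur, some points of the lower rows
can escape to $-\infty$. These directions play the role of the noncompact
angles.

We call $u$ \emph{ordered} if $\Re u_l\ge\Re u_{l+1}$ for all $l$, with strict
inequality whenever $\sigma_l\ne\sigma_{l+1}$. Let $\mathcal F_\sigma$ consist
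of the functions that are holomorphic for $\sigma_a\Im x_a>0$, are symmetric in
variables of equal sign, and have all derivatives, including the zeroth,
polynomially bounded for $\sigma_a\Im x_a\ge1$. The operator $L_\theta$
preserves $\mathcal F_\sigma$. Indeed, for equal signs its divided differences
are averages of second derivatives, and for opposite signs $|x_a-x_b|\ge2$ in
the latter region.

\begin{proposition}\label{P2}
Let $\theta,t>0$, $F\in\mathcal F_\sigma$ and $G=e^{-x^2/2t}F$. Except in (b),
the contours are straight.
\begin{enumerate}
\item[(a)] The integral (\ref{J}) converges absolutely, locally uniformly in
ordered $u$.
\item[(b)] Suppose also that each difference $u_l-u_{l+1}$ vanishes or has its
argument in $(-\pi/3,\pi/3)$. Then the integral converges absolutely for all
$\tau\in[0,1/\sqrt3]$ and does not depend on $\tau$.
\item[(c)] For ordered $\xi$, the functional
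\begin{equation}
\sP_tF=t^{-d_\theta(m)/2}\,e^{-\xi^2/2t}\,
\cJ^{\theta,\sigma}_{\xi/t}\big[e^{-x^2/2t}F\big]
\label{P}
\end{equation}
satisfies $2\partial_t\sP_tF=\sP_tL_\theta F$.
\item[(d)] Let $\xi_a\in\R+i\sigma_a$ have strictly decreasing real parts. Then
$\sP_t$ is integration against a complex measure whose absolute moments are
bounded for $0<t\le T$, and $\sP_tF\to F(\xi)$ as $t\to0$.
\end{enumerate}
For the real version and symmetric polynomials $F$, statements (a) and (c) hold
for all complex $u$ and $\xi$, and (d) holds for real strictly decreasing
$\xi$.
\end{proposition}

\section{The generating function: proof and integration contours}

In terms of the function (\ref{phi}) we write
\begin{equation}
\Phi(x|y)=\frac{\prod_{b=1}^n\varphi(y_b)}{\prod_{a=1}^m\varphi(x_a)^\theta}
=e^{-Q(x|y)/2t}K(x|y;h),
\label{Phi}
\end{equation}
where the second expression fixes the branch.

\begin{theorem}\label{T1}
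Let $\beta>0$, $t>0$ and $h\in\R^N$. Let $\eta\in\C^n$, and let
$\xi\in(\C\setminus\R)^m$ be ordered with respect to the signs
$\sigma_a=\operatorname{sgn}\Im\xi_a$. Then $\cD\Phi$ is holomorphic for
$\sigma_a\Im x_a>0$ and $y\in\C^n$, and
\begin{equation}
\big\langle K(\xi|\eta;\lambda(t))\big\rangle
=\frac{e^{-Q(\xi|\eta)/2t}}{\theta^{\,d_{1/\theta}(n)/2}\;t^{\,d/2}}\;
\cJ^{\theta,\sigma}_{\xi/t}\,\cJ^{1/\theta}_{-i\eta/\theta t}
\big[(\cD\Phi)(x|iv)\big],
\label{main}
\end{equation}
where $d=d_\theta(m)+d_{1/\theta}(n)-2mn$. The first integral acts on $x$ along
straight contours, and the second on the real variables $v$. The joint integral
converges absolutely.
\end{theorem}

The ordering can be achieved by relabeling unless two arguments in opposite
half-planes have the same real part.

\begin{proof}
The operator $L^h_\theta$ commutes with $M_r$. By Eq.~(\ref{dual}) we have
$M_{r+1}K=(L^h_\theta-\cL_0)M_rK$, and hence
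\begin{equation}
M_rK=(L^h_\theta-\cL_0)^rK .
\label{Kr}
\end{equation}
The function $K$ lies in $\mathcal F_\sigma$ as a function of $x$, is a
symmetric polynomial in $y$, and is smooth and symmetric in $h$. For
$\sigma_a\Im x_a\ge1$ all its derivatives are polynomially bounded, jointly in
$(x,y,h)$. Both $L^h_\theta$ and $\cL_0$ preserve these properties. They
therefore hold for
\[
K_t=\sum_{r=0}^{mn}\frac{(t/2)^r}{r!}M_rK=t^{mn}e^{Q/2t}\,\cD\Phi .
\]
This proves the holomorphy. Since $M_{mn+1}=0$, Eq.~(\ref{Kr}) also gives
\begin{equation}
2\partial_tK_t=(L^h_\theta-\cL_0)K_t,\qquad K_0=K .
\label{Kt}
\end{equation}

Assume first that $\xi$ is as in Proposition~\ref{P2}(d), and that $-i\eta$ is
real and strictly decreasing. Let $\sP^B_t$ be the functional (\ref{P}). Let
$\sP^F_t$ be its real version in the variables $v=-iy$, with index $1/\theta$,
time $\theta t$ and starting point $-i\eta$. The right side of
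Eq.~(\ref{main}) is
\[
U(t,h)=\sP^B_t\sP^F_tK_t .
\]
Now $\theta L^v_{1/\theta}=-\theta L^y_{1/\theta}$. Proposition~\ref{P2}(c) and
Eq.~(\ref{Kt}) therefore yield
\[
2\partial_tU=\sP^B_t\sP^F_t\big[\cL_0K_t+(L^h_\theta-\cL_0)K_t\big]
=L^h_\theta U .
\]
The function $U$ is smooth for $t>0$ and symmetric in $h$. By
Proposition~\ref{P2}(d), $U$ and its gradient in $h$ are polynomially bounded,
uniformly for $0<t\le T$. The same statement shows that
$U(t,h)\to K(\xi|\eta;h)$ as $t\to0$. The gradient bound makes this convergence
locally uniform.

The process $\sum_j\lambda_j^2$ is a squared Bessel process, so
$\sup_{s\le t}|\lambda(s)|$ has all moments. By It\^o's formula,
$U(t-s,\lambda(s))$ is a martingale for $0\le s<t$. Thus
$U(t,h)=\langle U(\epsilon,\lambda(t-\epsilon))\rangle$. Letting $\epsilon\to0$
proves Eq.~(\ref{main}) for the special $\xi,\eta$.

Both sides of Eq.~(\ref{main}) are holomorphic in the convex domain
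\[
\Re\xi_1>\dots>\Re\xi_m,\qquad \sigma_a\Im\xi_a>0,\qquad \eta\in\C^n .
\]
They agree on a product of line segments, one in each variable, and hence
throughout this domain. Ties between neighbors of equal sign follow by
continuity, using Proposition~\ref{P2}(a).
\end{proof}

\section{Random matrices with a source: Correlation functions}

\subsection{Rational Dyson index: General framework}

From now on $\theta=p/q$ with positive integers $p,q$. Then $q$ factors in the
denominator of Eq.~(\ref{K}) cancel $p$ factors in the numerator. For the
$k$-level function we take
\[
m=kq,\qquad n=kp .
\]
The exponent $d$ in Eq.~(\ref{main}) vanishes for this choice.

Let $u^{[q]}$ denote the vector $u$ with each component repeated $q$ times in
succession. Given an entire function $\varphi$ without nonreal zeros, define
$\Phi$ by the first expression in Eq.~(\ref{Phi}), using one branch of
$\log\varphi$ in each half-plane. The number of BB variables in each half-plane
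will be a multiple of $q$, and $n=\theta m$. Hence $\Phi$ depends neither on
these branches nor on a constant factor in $\varphi$. For real $u_1>\dots>u_k$
we put
\begin{equation}
\cR_k[\varphi](u)=\theta^{-d_{1/\theta}(kp)/2}
\sum_{\sigma\in\{\pm1\}^k}\;\prod_{\alpha=1}^k
\Big(\frac{i\sigma_\alpha}{2\pi p}\frac{\partial}{\partial w_\alpha}\Big)\;
\cJ^{\theta,\sigma^{[q]}}_{\theta u^{[q]}}\,\cJ^{1/\theta}_{-iw^{[p]}}
\big[(\cD\Phi)(x|iv)\big]\Big|_{w=u},
\label{Rk}
\end{equation}
with bent contours, whenever the integrals converge. Each derivative merely
inserts a linear function of the FF pattern. Each term has
$kq(kq+1)/2+kp(kp+1)/2$ integrations.

The correlation function $\rho_k$ is the density of the measure
$\langle\sum\delta_{(\lambda_{j_1},\dots,\lambda_{j_k})}\rangle$, where the sum
is over distinct indices.

\begin{theorem}\label{T2}
Let $\beta=2p/q$, $t>0$, $h\in\R^N$ and $k\ge1$, and let $\varphi$ be given by
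Eq.~(\ref{phi}). For $E_1>\dots>E_k$ the correlation function of $\lambda(t)$ is
\begin{equation}
\rho_k(E_1,\dots,E_k)=\frac1{(\theta t)^k}\,
\cR_k[\varphi]\Big(\frac{E_1}{\theta t},\dots,\frac{E_k}{\theta t}\Big).
\label{rho}
\end{equation}
The integrals converge absolutely, and the contours may be straight or bent.
\end{theorem}

\begin{proof}
Put $\nu_j=\lambda_j(t)/\theta t$ and
$z_\alpha=u_\alpha+i\epsilon\sigma_\alpha$ with $\epsilon>0$. In
Theorem~\ref{T1} choose $\xi=\theta t\,z^{[q]}$ and $\eta=\theta t\,w^{[p]}$.
Then
\[
e^{Q(\xi|\eta)/2t}K(\xi|\eta;\lambda(t))
=\prod_{\alpha=1}^k\Big[e^{\theta t(z_\alpha^2-w_\alpha^2)/2}
\prod_{j=1}^N\frac{w_\alpha-\nu_j}{z_\alpha-\nu_j}\Big]^p .
\]
Applying $\prod_\alpha p^{-1}\partial_{w_\alpha}$ at $w=z$ gives
$\prod_\alpha[\sum_j(z_\alpha-\nu_j)^{-1}-\theta tz_\alpha]$.

Let $\cR_k^\epsilon$ denote the expression (\ref{Rk}) on straight contours,
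with $u$ replaced by $u+i\epsilon\sigma$ in the term labeled by $\sigma$.
Summing over the signs we obtain
\begin{equation}
\cR_k^\epsilon[\varphi](u)=\Big\langle\prod_{\alpha=1}^k\frac1\pi
\Big[\sum_j\frac{\epsilon}{(u_\alpha-\nu_j)^2+\epsilon^2}
+\theta t\epsilon\Big]\Big\rangle .
\label{Poisson}
\end{equation}
As $\epsilon\to0$, the right side tends to the $k$th moment measure of the
points $\nu_j$ in the sense of distributions. On the set $u_1>\dots>u_k$ only
distinct indices contribute to this measure. On the same set the left side
tends locally uniformly to $\cR_k^0[\varphi]$, by Proposition~\ref{P2}(a).
Proposition~\ref{P2}(b) allows us to bend the contours.
\end{proof}

As a check, take $p=q=k=1$. The two BB contours join into a loop around the
source. Since $\cD\Phi$ is regular at $x=y$, the FF contour can be moved away
from this loop. One integration by parts then turns Eq.~(\ref{rho}) into
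Eq.~(\ref{BH}).

We shall also need the translation rule
\begin{equation}
\cR_k[e^{bz}\varphi](u_1+b,\dots,u_k+b)=\cR_k[\varphi](u),\qquad b\in\R .
\label{shift}
\end{equation}
It follows from the last statement of Proposition~\ref{P1}, because $\sum_lg_l$
is the sum of the top row. It holds for $\cR_k^\epsilon$ as well.

\subsection{Almost diagonal random matrices}

Let the $h_j$ be independent copies of a real random variable $h_0$ that has
all moments, and let them be independent of the Brownian motions. For small $t$
and $\beta=1,2,4$ this is the almost diagonal ensemble of Rosenzweig and
Porter. The polynomial bounds in the proof of Theorem~\ref{T1} allow us to
average over $h$ under the integrals and under $\cD$. Thus, for every rational
$\beta$ and all $N$ and $t$, the correlation functions at distinct energies are
given by Eqs.~(\ref{Rk}) and (\ref{rho}) with $\Phi$ replaced by
\begin{equation}
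e^{-Q(x|y)/2t}\,
\Big\langle\frac{\prod_b(y_b-h_0)}{\prod_a(x_a-h_0)^\theta}\Big\rangle_{h_0}^{N}.
\end{equation}
No expansion in the off-diagonal elements is involved.

\subsection{Edges and cusps}

At a spectral edge or cusp, two or three saddle points of Eq.~(\ref{BH}) merge
at a real point outside the source. We choose the origin and the unit of energy
so that they remain at a distance of order one from $z=0$. For sources
$h=h(N)$ and times $t=t(N)$ this leads to the following conditions as
$N\to\infty$:
\begin{equation}
\min_j|h_j|\to\infty,\qquad
\frac1{\theta t}-\sum_jh_j^{-2}\to s,\qquad
\sum_jh_j^{-3}\to\kappa_3,\qquad
\sum_jh_j^{-4}\to\kappa_4 .
\label{cond}
\end{equation}
The source need not have a limiting density.

\begin{theorem}\label{T3}
Let $\beta=2p/q$. Assume (\ref{cond}) with finite limits, and with $\kappa_4>0$
or $s>0$. Then for every $k$ the $k$-level correlation function of the points
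\begin{equation}
\frac{\lambda_j(t)}{\theta t}+\sum_{l=1}^N\frac1{h_l},\qquad j=1,\dots,N,
\label{points}
\end{equation}
converges, locally uniformly on $\{u_1>\dots>u_k\}$, to the absolutely
convergent integral
\begin{equation}
\cR_k\Big[\exp\Big(\frac{sz^2}2-\frac{\kappa_3z^3}3
-\frac{\kappa_4z^4}4\Big)\Big](u).
\label{limit}
\end{equation}
Moreover, every moment of the number of points (\ref{points}) in a fixed
bounded interval remains bounded as $N\to\infty$.
\end{theorem}

\begin{proof}
Denote the four left sides in Eq.~(\ref{cond}) by $H$, $s_N$, $\kappa_{3,N}$
and $\kappa_{4,N}$, and take $N$ large. By Theorem~\ref{T2} and
Eq.~(\ref{shift}), the correlation function in question is
$\cR_k[e^{\psi_N}]$, where
\[
\psi_N(z)=\frac{s_Nz^2}2+\sum_j\ell(z/h_j),\qquad
\ell(\zeta)=\log(1-\zeta)+\zeta+\frac{\zeta^2}2 .
\]
Since $\sum_j|h_j|^{-5}\le\kappa_{4,N}/H\to0$, the functions $\psi_N$ converge
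locally uniformly to the polynomial in Eq.~(\ref{limit}). Let $\Phi_N$ and
$\Phi_\infty$ be the corresponding functions $\Phi$. Then
$\cD\Phi_N\to\cD\Phi_\infty$ wherever all variables are distinct. It remains to
find a dominating function.

The FF contour, and the bent BB contours outside $|z|<2$, lie on the three
lines $\Re z^3=0$. For $\zeta$ on these lines, with $r=|\zeta|$,
\[
r\,\partial_r\Re\ell(\zeta)=-\Re\frac{\zeta^3}{1-\zeta}
=\frac{r^2\Re\zeta^2}{|1-\zeta|^2}.
\]
Here $\Re\zeta^2=r^2/2$ on the BB lines and $\Re\zeta^2=-r^2$ on the FF line.
We integrate in $r$, use $|1-\zeta|\le1+r$, and sum over $j$. With the upper
sign for BB and the lower sign for FF, this gives
\[
\pm\Re\psi_N(z)\ge\frac{s_N}2\,|\Re z^2|
+\frac{\kappa_{4,N}|z|^4}{8(1+|z|/H)^2}\ge c|z|^2-C .
\]
The last bound is uniform for large $N$ if $s>0$ or $\kappa_4>0$. Hence
$|\Phi_N|\le Ce^{-c(|x|^2+|y|^2)}$ on the contours.

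Next we bound $Y_N=\cD\Phi_N/\Phi_N$. Within distance $1/2$ of the contours we
have $|1-z/h_j|\ge1/4$ as soon as $H\ge2$. Therefore
\[
\psi_N'(z)=s_Nz-\kappa_{3,N}z^2-z^3\sum_j\frac{h_j^{-4}}{1-z/h_j}
\]
is polynomially bounded there, uniformly in $N$. So are its derivatives within
distance $1/4$. Let $W(x,y)$ be a common denominator of the coefficients of
$\cD$. Then $WY_N$ is a fixed polynomial in the coordinates and in derivatives
of $\psi_N$, so it has a uniform polynomial bound.

The function $Y_N$ itself is holomorphic in this neighborhood, by
Theorem~\ref{T1} and the last statement of Proposition~\ref{P1}. Choose a
vector $e$ of length $1/4$ at which the top homogeneous part $W_*$ of $W$ is
nonzero. For any point $X$, Jensen's formula shows that the mean of
$\log|W(X+\zeta e)|$ over $|\zeta|=1$ is at least $\log|W_*(e)|$. Since
$\log|Y_N(X+\zeta e)|$ is subharmonic in $\zeta$,
\[
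|Y_N(X)|\le|W_*(e)|^{-1}\max_{|\zeta|=1}\big|(WY_N)(X+\zeta e)\big|
\]
for $X$ on the contours. We conclude that
$|\cD\Phi_N|\le Ce^{-c(|x|^2+|y|^2)}$ there. Together with the pattern
estimates (\ref{B1}) and (\ref{B2}), this justifies dominated convergence,
locally uniformly in $u$.

Finally, take $\epsilon=1$ and $u_\alpha=-4\alpha$. Proposition~\ref{P2}(b)
still permits bent contours in $\cR_k^\epsilon[e^{\psi_N}](u)$, and the same
estimates show that this quantity is bounded. All terms in
Eq.~(\ref{Poisson}) are positive. It therefore dominates a positive multiple of
the $k$th moment of the number of points (\ref{points}) in any fixed bounded
interval.
\end{proof}

\subsubsection{The Airy$_\beta$ process}

Take $h_j=-N^{1/3}$ for all $j$, and $1/\theta t=N^{1/3}+2$. Then
$(s,\kappa_3,\kappa_4)=(2,-1,0)$. In this case
$\lambda_j=-N^{1/3}+\sqrt{\theta t}\,\mu_j$, where $\mu$ has density
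proportional to $|\Delta(\mu)|^\beta e^{-\beta\mu^2/4}$. The points
$a_j=N^{1/6}(\mu_j-2\sqrt N)$ converge in distribution to the Airy$_\beta$
process \cite{RRV}. The points (\ref{points}) equal $(1+o(1))a_j-1+o(1)$, with
deterministic errors. By the moment bound in Theorem~\ref{T3}, the correlation
measures converge to those of the limiting process. Using Eq.~(\ref{shift}), we
find for every rational $\beta>0$ and every $k$
\begin{equation}
\rho_k^{\mathrm{Airy}_\beta}(u)=\cR_k\big[e^{(z+1)^3/3}\big](u),
\qquad u_1>\dots>u_k .
\end{equation}

\subsubsection{The Pearcey correlations}

Let $N$ be even. Put half of the source at $N^{1/4}$ and half at $-N^{1/4}$,
and take $1/\theta t=N^{1/2}+s$ with any real $s$. This is the closing gap of
Ref.~\onlinecite{Pearcey}, and it has $(\kappa_3,\kappa_4)=(0,1)$. For every
rational $\beta>0$ and every $k$, the limiting correlation function exists at
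distinct points and equals
\begin{equation}
\rho_k^{\mathrm{Pearcey}_\beta}(u)=\cR_k\big[e^{sz^2/2-z^4/4}\big](u),
\qquad u_1>\dots>u_k .
\label{Pe}
\end{equation}
For $\beta=1$ this ensemble belongs to the class of real symmetric matrices
for which Cipolloni, Erd\H{o}s, Kr\"uger and Schr\"oder \cite{CEKS} proved cusp
universality. Equation~(\ref{Pe}) with $p=1$, $q=2$ thus identifies their
universal correlation functions at distinct points, up to the conventions for
the units of $u$ and $s$.

\section{Outlook}

We have shown that the level correlations of the ensemble (\ref{DBM}) reduce,
for every rational $\beta$, to integrals of fixed dimension in which the source
enters only through the function $\varphi$. The supergroup is replaced by the
identity (\ref{dual}), the termination of the sequence $M_r$, and the
two-contour pattern integral.

Three limitations remain. At irrational $\beta$, Theorem~\ref{T1} holds, but no
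finite set of numerators and denominators cancels, so it does not give the
correlation functions. We have not carried out the saddle-point analysis of
Eq.~(\ref{rho}) in the bulk, where the saddle points are nonreal. Finally, our
Gaussian part is rotation invariant, and band matrices with a nonconstant
variance profile are not covered.

\appendix

\section{Termination of the sequence $M_r$}

We prove Proposition~\ref{P1}. The recursion can be written as
$M_{r+1}=[M_r,\cL_0]+M_rV$. Hence $M_r$ is a differential operator of order at
most $r$ with rational coefficients. It is homogeneous of degree $-2r$. Put
$\delta=\prod_{a,b}(x_a-y_b)$.

\emph{Poles between variables of the same kind.} The Dunkl operators
\[
T_a=\partial_{x_a}+\theta\sum_{a'\ne a}\frac{1-s_{aa'}}{x_a-x_{a'}},
\]
where $s_{aa'}$ is a transposition, preserve the ring
$\mathcal O=\C[x,y,\delta^{-1}]$. So do their analogues $T'_b$ in $y$ with
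parameter $1/\theta$. On elements of $\mathcal O$ that are symmetric in $x$ and
in $y$,
\[
\cL_0=\sum_aT_a^2-\theta\sum_b(T'_b)^2,\qquad
V=-2\sum_{a,b}(x_a-y_b)^{-1}(T_a+\theta T'_b),
\]
and both operators preserve this symmetry. The Dunkl operators commute with one
another. Their commutators with elements of $\mathcal O$ are
$\mathcal O$-linear combinations of permutations. On symmetric functions,
therefore, $M_r=\sum c_{\alpha\gamma}T^\alpha(T')^\gamma$ with
$c_{\alpha\gamma}\in\mathcal O$. There $T^\alpha(T')^\gamma$ acts as
$\partial_x^\alpha\partial_y^\gamma$ plus terms of lower order. A differential
operator is determined by its action on symmetric polynomials, which provide
local coordinates at generic points. It follows that the highest-order
coefficients of $M_r$ belong to $\mathcal O$.

\emph{Poles at $x_a=y_b$.} Work near a generic point of this hyperplane, and
put $z=x_a-y_b$ and $P=\partial_{x_a}+\theta\partial_{y_b}$. Let $\mathcal A$ be
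the algebra of holomorphic germs $f$ with $Pf=0$ on $z=0$. We claim that
$\cL\mathcal A\subset\mathcal A$.

The two-body part of $\cL$ is $\cL'_0+V'$, where
$\cL'_0=\partial_{x_a}^2-\theta\partial_{y_b}^2$ and $V'=-2z^{-1}P$. A direct
calculation gives
\[
[\cL'_0,V']=4z^{-2}P^2-4(1-\theta)z^{-3}P=(V')^2 ,
\]
so $V'(\cL'_0+V')=\cL'_0V'$. A germ $f$ belongs to $\mathcal A$ exactly when
$V'f$ is holomorphic. Thus $\cL'_0+V'$ preserves $\mathcal A$.

By Eq.~(\ref{Ls}), the coupling to a third variable $z_c$ is
\[
-2s_c\big[\phi(x_a)\partial_{x_a}+\phi(y_b)\partial_{y_b}\big]
-2\big[\theta\phi(x_a)-\phi(y_b)\big]\partial_c,
\qquad \phi(\zeta)=(\zeta-z_c)^{-1}.
\]
The first bracket is a vector field tangent to $z=0$, and its commutator with
$P$ is proportional to $P$ there. The second bracket belongs to $\mathcal A$.
Both terms therefore preserve $\mathcal A$. The remaining terms of $\cL$ do not
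involve $x_a$ or $y_b$, and the claim follows.

By Eq.~(\ref{D}), $M_r$ maps $\mathcal A$ to holomorphic germs. Since
$\mathcal A$ contains all multiples of $z^2$, the operator $M_r\circ z^2$ has
holomorphic coefficients. Combined with the first step, this shows that each
highest-order coefficient of $M_r$ is $\delta^{-2}$ times a polynomial. That
coefficient is homogeneous of degree at most $-r$. Hence $M_r=0$ for $r>2mn$.

\emph{The sharp bound and the conjugation formula.} Let $\cE$ be the Euler
operator in $(x,y)$, and let $d_0=d_\theta(m)+d_{1/\theta}(n)$. Then
\[
[\cL_0,Q]=4\cE+2d_0,\qquad [V,Q]=-4mn,\qquad [M_r,\cE]=2rM_r .
\]
The recursion gives $[M_r,Q]=c_rM_{r-1}$, with $c_0=0$ and
$c_{r+1}=c_r+8r-4mn$. That is,
\begin{equation}
[M_r,Q]=4r(r-1-mn)M_{r-1}.
\label{sl2}
\end{equation}
The coefficient is nonzero for $r>mn+1$. Descending from $M_{2mn+1}=0$ we
obtain $M_{mn+1}=0$. Expanding in iterated commutators and using
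Eq.~(\ref{sl2}), we get
\[
e^{Q/2t}M_{mn}e^{-Q/2t}
=\sum_{j=0}^{mn}\Big(\frac2t\Big)^j\frac{(mn)!}{(mn-j)!}\,M_{mn-j},
\]
which is Eq.~(\ref{conj}).

Finally, $\cL$ and $\cL_0$ have the same commutator with
$\sum y_b-\theta\sum x_a$, namely
$-2\theta(\sum\partial_{x_a}+\sum\partial_{y_b})$. This generator of
translations commutes with every $M_r$. By induction, every $M_r$ commutes with
$\sum y_b-\theta\sum x_a$.

\section{Convergence and deformation of the pattern integral}

We prove parts (a) and (b) of Proposition~\ref{P2}. Patterns are parametrized
by their real parts, which range over a fixed open polyhedral cone. The
distance between two points on one contour is comparable to the difference of
their real parts. Points on different contours are at a distance of at least
$2$.

\subsection{The exponential factor}

Summation by parts gives
\begin{equation}
\sum_lu_lg_l=\sum_au_ax_a
-\sum_{l<m}(u_l-u_{l+1})\sum_{a\le l}\big(x_a-x_a^{(l)}\big).
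\label{parts}
\end{equation}
The differences $x_a-x_a^{(l)}$ are positive on straight contours, and have
arguments in $[-\pi/6,\pi/6]$ in general. Under the hypotheses of (a) or (b),
every subtracted term has a nonnegative real part. If
$\sigma_l\ne\sigma_{l+1}$, that real part is at least $c|x_a-x_a^{(l)}|$. Thus
these rows are controlled in terms of the top row.

Let $l_0<l_1$ be consecutive members of the set consisting of these indices,
$0$ and $m$, and let $l_0<l<l_1$. For $a\le l_0$, the real part of $x_a^{(l)}$
lies between those of $x_a^{(l_0)}$ and $x_a$. For $a>l_0$, it lies between
those of $x_{l_1}^{(l_1)}$ and $x_a$, by Eq.~(\ref{pattern}). Consequently,
locally uniformly in $u$,
\begin{equation}
\big|e^{\sum_lu_lg_l}\big|\le Ce^{C|x|-c|\bx|}.
\label{B1}
\end{equation}
In the real version $|\bx|\le C|x|$, so this holds for all $u$.

\subsection{Local integrability}

Locally uniformly for complex $\theta$ with $\Re\theta>0$, we have
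\begin{equation}
\int_{|\bx|\le r}\big|\Delta(x)R^{\theta-1}\big|\,|d\bx|\le C(1+r)^C .
\label{B2}
\end{equation}
The arguments of all factors are bounded, so it suffices to treat real
$\theta$. Write $\Delta(x)=\prod_{l<m}\Delta(x^{(l+1)})/\Delta(x^{(l)})$, and
integrate the rows from the top down. Factors that connect the two contours
cost a power of $1+r$.

On one contour, let $a_i$ and $b_j$ be the real parts of the points in rows $l$
and $l+1$. By interlacing,
\[
\frac{\prod_j(z-b_j)}{\prod_i(z-a_i)}=z-g-\sum_i\frac{\gamma_i}{z-a_i}
\qquad\text{or}\qquad 1-\sum_i\frac{\gamma_i}{z-a_i},
\]
according to whether the contour gains a point or not. In both cases
$\gamma_i>0$ and $\prod_i\gamma_i=\prod_{i,j}|b_j-a_i|/\Delta(a)^2$. Expansion
at infinity gives $\sum_i\gamma_i\le Cr^2$ and $|g|\le Cr$. The map from $b$ to
$(g,\gamma)$, or to $\gamma$ in the second case, is injective. By Cauchy's
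determinant its Jacobian is $|\Delta(b)/\Delta(a)|$. The integral over $b$
therefore becomes an integral of $\prod_i\gamma_i^{\theta-1}$ over a set of
polynomial size, uniformly in $a$. This proves Eq.~(\ref{B2}).

On all our contours $|G(x)|\le Ce^{-c|x|^2}$. Equations~(\ref{B1}) and
(\ref{B2}) thus give absolute convergence, also with polynomial insertions.
They also show that, for fixed $G$, the integral is holomorphic in
$\Re\theta>0$.

\subsection{Behavior at the boundary}

Let $\varepsilon_l$ be the minimum of $1$ and the real parts of those factors
of $\Pi_l$ that involve a single contour. Put $\varepsilon_0=1$ and
$\varepsilon=\min_l\varepsilon_l$. The boundary of the cone is $\varepsilon=0$.
We claim that
\begin{equation}
|R|\le C(1+|\bx|)^C\,\varepsilon .
\label{B3}
\end{equation}
Let $a<b\le l$ have equal signs, and let $a'$ be the next index after $a$ with
that sign. Pair the two denominators $x_a^{(l)}-x_b^{(l)}$ with the numerators
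$x_a^{(l)}-x_b^{(l+1)}$ and $x_{a'}^{(l+1)}-x_b^{(l)}$. No numerator is used
twice, and each ratio is bounded by interlacing. Each of these denominators has
real part at least $\varepsilon_{l-1}$, because $x_a^{(l-1)}$ lies between its
two points. Hence
\[
\big|\Pi_l/\Delta(x^{(l)})^2\big|
\le C(1+|\bx|)^C\min(1,\varepsilon_l/\varepsilon_{l-1}).
\]
Multiplying these bounds and telescoping up to the smallest $\varepsilon_l$
gives Eq.~(\ref{B3}).

Every difference in the integrand has modulus at least $\varepsilon$. For real
$\theta>4$, the integrand therefore vanishes at the boundary even after
division by two such differences, and it decays exponentially at infinity.

The integrand is a closed form, being holomorphic of top degree. For $\theta>4$,
Stokes' theorem applied to the homotopy in $\tau$ now proves (b). Analytic
continuation in $\theta$, with $G$ fixed, gives (b) for every $\theta>0$.

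\section{The heat equation and its initial value}

We prove parts (c) and (d) of Proposition~\ref{P2}. The arguments apply equally
to the real version.

\subsection{The heat equation}

Write $\cJ_u=\cJ^{\theta,\sigma}_u$ and $d_\theta=d_\theta(m)$, and let $\cE$
now be the Euler operator in $x$. We first show that
\begin{equation}
\cJ_u[L_\theta G]=u^2\cJ_u[G],\qquad
\cJ_u[\cE G]=-(d_\theta+u\cdot\partial_u)\cJ_u[G].
\label{eig}
\end{equation}
By analyticity in $\theta$ we may assume $\theta>4$. By Appendix~B, the
integrations by parts below then have no boundary terms.

The second identity is Euler's relation in all pattern variables, since the
form $\Delta(x)R^{\theta-1}d\bx$ is homogeneous of degree $d_\theta$. For the
first identity, write
\[
\Delta(x)R^{\theta-1}=\Delta(x)^{2\theta}\prod_{l<m}\Lambda_l,\qquad
\Lambda_l=\Delta(x^{(l+1)})^{1-2\theta}\,\Delta(x^{(l)})\,\Pi_l^{\theta-1}.
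\]
The operator
\[
\Delta^\theta L_\theta\Delta^{-\theta}
=\sum_a\partial_a^2-2\theta(\theta-1)\sum_{a<b}(x_a-x_b)^{-2}
\]
is formally symmetric and is unchanged under $\theta\to1-\theta$. Denoting the
formal transpose by a star, we get
\[
L_\theta=\Delta^{1-2\theta}L_{1-\theta}\Delta^{2\theta-1},\qquad
L_\theta^*=\Delta^{2\theta}L_\theta\Delta^{-2\theta}
=\Delta L_{1-\theta}\Delta^{-1}.
\]
Equation~(\ref{dual}), with $n=0$ and parameter $1-\theta$, says that
$L_{1-\theta}$ acts on $\Pi_l^{\theta-1}$ in the same way in rows $l$ and
$l+1$. Writing $L^{(l)}$ for $L_\theta$ in row $l$, we conclude that
$L^{(l+1)}\Lambda_l=L^{(l)*}\Lambda_l$. Since $\Lambda_l$ is translation
invariant, the function $\tilde\Lambda_l=\Lambda_le^{u_{l+1}g_{l+1}}$ satisfies
\[
L^{(l+1)}\tilde\Lambda_l=\big(L^{(l)*}+u_{l+1}^2\big)\tilde\Lambda_l .
\]
In $\cJ_u[L_\theta G]$ we move $L_\theta$ from $G$ to $\tilde\Lambda_{m-1}$ and
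apply this identity. We then move $L^{(m-1)*}$ to $\tilde\Lambda_{m-2}$, and so
on. The last step is $\partial^2e^{u_1g_1}=u_1^2e^{u_1g_1}$. This proves
Eq.~(\ref{eig}).

For $G=e^{-x^2/2t}F$ one has
\[
e^{-x^2/2t}L_\theta F
=\Big(L_\theta+\frac2t\cE+\frac{d_\theta}t+\frac{x^2}{t^2}\Big)G .
\]
With $u=\xi/t$, Eq.~(\ref{eig}) gives
\[
\sP_tL_\theta F=t^{-d_\theta/2}e^{-\xi^2/2t}
\Big\{\Big(\frac{\xi^2}{t^2}-\frac{d_\theta}t-\frac2t\,u\cdot\partial_u\Big)
\cJ_u[G]+\frac1{t^2}\cJ_u[x^2G]\Big\}=2\partial_t\sP_tF .
\]

\subsection{The initial value}

Let $\xi$ be as in part (d). We use the real coordinates $w_a=x_a-\xi_a$ and
$r_{ab}=x_a^{(b)}-x_a^{(b-1)}>0$ for $a<b$. The change of variables has unit
Jacobian. By Eq.~(\ref{parts}), the total exponential factor in Eq.~(\ref{P})
is $e^{-S/t}$, where
\[
S=\frac{w^2}2+\sum_{a<b}(\xi_a-\xi_b)\,r_{ab}.
\]
Outside any fixed neighborhood of $w=r=0$ we have $\Re S\ge c(1+|\bx|)$. By
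Eq.~(\ref{B2}), that region contributes $O(e^{-c'/t})$, with $c'>0$, to every
absolute moment.

In a small neighborhood of $w=r=0$ the only active constraints are $r_{ab}>0$.
There
\[
\Delta(x)R^{\theta-1}=\Theta(w,r)\prod_{a<b}r_{ab}^{\theta-1},\qquad
\Theta(0,0)=\prod_{a<b}(\xi_a-\xi_b)^\theta ,
\]
with $\Theta$ continuous. Rescaling $w$ by $\sqrt t$ and $r$ by $t$ cancels the
prefactor $t^{-d_\theta/2}$. This proves the moment bound. By dominated
convergence,
\[
\lim_{t\to0}\sP_tF=F(\xi)\prod_{a<b}
\frac{(\xi_a-\xi_b)^\theta}{\Gamma(\theta)}
\int_0^\infty r^{\theta-1}e^{-(\xi_a-\xi_b)r}\,dr=F(\xi).
\]

\end{document}
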